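\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\f}{\varphi}
\newcommand{\To}{\Rightarrow}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sCL}{\mathsf{CL}}
\newcommand{\bCL}{\mathbf{CL}}
\newcommand{\Fm}{\mathit{Fm}}
\newcommand{\Th}{\mathit{Th}}

\title{A Short Completeness Proof for\\ Relevant Reasoners in a Classical World}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sedlár and Vigiani associate a classical epistemic system $\sCL$ with each relevant modal system $\sL$ in a certain family and give a modular completeness theorem. We give a shorter, self-contained proof. The canonical model is built over the set of formulas $\f$ such that $\sCL$ proves $\Box_L\f$, instead of over the theorems of $\sL$. This removes the model transformation on which the original proof rests, along with the check that it preserves each frame condition. The proof covers every selection of the seventeen frame conditions, with two of the corresponding axioms put in a form that does not presuppose double negation. The original axioms yield the same theorems if double negation is present or those two conditions are absent. Whenever they yield different theorems, the original statement is false.
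\end{abstract}

\section{Introduction}

An agent described by a normal modal logic is \emph{logically omniscient}: it believes every classical consequence of its beliefs. One remedy is to let a weaker logic govern belief while classical logic continues to govern the facts. Levesque \cite{Lev84} did this with First Degree Entailment, which has no implication connective of its own. The relevant epistemic logic of Bílková et al.\ \cite{BMPR10} has such a connective, but its propositional base is not classical.

Sedlár and Vigiani \cite{SV22} obtain both a relevant implication and a classical base by placing possible worlds inside Fuhrmann's models for relevant modal logic \cite{Fuh90}. Their main result \cite[Theorem 5.10]{SV22} says that the formulas true at all possible worlds are axiomatized by a system $\sCL$, defined uniformly from the underlying relevant system $\sL$. Related theorems have since been obtained for implicit belief \cite{SV23}, first-order languages \cite{Fer23} and neighbourhood semantics \cite{SV24}. Our comparisons are with \cite{SV22}, which contains the only proof of the present theorem known to us; we have not examined the proofs of those variants.

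The proof in \cite{SV22} depends on a conservativity lemma: if $\sCL$ proves $\Box_L\f$, then $\sL$ proves $\f$. To obtain it, the authors take a countermodel supplied by completeness of $\sL$, add three states and redefine all the relations. They show that satisfaction and each of the frame conditions survive, and then apply soundness of $\sCL$.

In this paper we prove the theorem without that lemma. As a result, (i) no model is transformed and no frame condition has to be shown to be preserved; (ii) completeness does not depend on soundness; and (iii) a single identity replaces the separate arguments for the frame conditions that mention logical states. Beyond the usual canonical model for relevant modal logic, which \cite{SV22} also uses, completeness takes less than a page. We keep the semantics of \cite{SV22} and allow every selection of its frame conditions. Two axioms listed there do not match their conditions in the absence of double negation, so we use the forms that do. Proposition \ref{prop:original} transfers the result to the original axioms in every case in which it is true of them.

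The tools are familiar. Canonical models relative to a theory larger than the logic go back to Routley and Meyer \cite{RM73}. Reading a non-classical logic off the boxed formulas of a classical one occurs, for instance, in Lewitzka's work \cite{Lew17}. The calculations with bounds and possible worlds are adapted from \cite{SV22}. Our contribution is the choice of the logic over which the canonical model is built, and the observation that this choice makes conservativity unnecessary.

Section \ref{sec:relevant} recalls relevant modal logic and Section \ref{sec:idea} explains the idea. Section \ref{sec:worlds} presents the semantics and Section \ref{sec:ax} proves the theorem. The appendix proves the standard background facts, which \cite{SV22} takes from the literature, and compares the two lists of axioms.

\section{Relevant modal logics}\label{sec:relevant}

The set $\Fm$ of formulas is generated from a countably infinite set of variables by the binary connectives $\land,\lor,\to$ and the unary connectives $\neg,\Box,\Box_L$. As usual, $\f\leftrightarrow\psi$ abbreviates $(\f\to\psi)\land(\psi\to\f)$.

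\begin{definition}
A \emph{frame} $F=(S,\le,R,*,Q,Q_L)$ consists of a poset $(S,\le)$, an order-reversing map $*:S\to S$, a ternary relation $R$ and binary relations $Q,Q_L$. Each of these three relations is closed upwards in its last argument and downwards in the others. A \emph{valuation} $V$ assigns an upward closed set to each variable. Satisfaction is given by $s\models p$ iff $s\in V(p)$, the classical clauses for $\land$ and $\lor$, and
\begin{align*}
s\models\neg\f &\iff s^*\not\models\f,\\
s\models\f\to\psi &\iff \text{$Rstu$ and $t\models\f$ imply $u\models\psi$, for all $t,u$},\\
s\models\Box\f &\iff \text{$Qst$ implies $t\models\f$, for all $t$},\\
s\models\Box_L\f &\iff \text{$Q_Lst$ implies $t\models\f$, for all $t$}.
\end{align*}
\end{definition}

By induction on $\f$, the set $\|\f\|=\{s\mid s\models\f\}$ is upward closed.

\begin{definition}
An \emph{$L$-frame} is a pair $(F,L)$, where $F$ is a frame and $L\subseteq S$ is an upward closed set of \emph{logical states} such that
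\begin{gather}
\forall s\,\exists x\in L\ Rxss, \label{L1}\\
(s\in L\And Rstu)\To t\le u. \label{L2}
\end{gather}
An \emph{$L$-model} is an $L$-frame with a valuation. A formula $\f$ is \emph{valid} in it if $L\subseteq\|\f\|$.
\end{definition}

\begin{lemma}\label{lem:ded}
In an $L$-model, $\f\to\psi$ is valid iff $\|\f\|\subseteq\|\psi\|$.
\end{lemma}
\begin{proof}
From left to right use \eqref{L1}. From right to left use \eqref{L2} and upward closure.
\end{proof}

\begin{definition}
The system $\mathsf{BM.C}$ has the axioms
\[
\begin{array}{ll@{\qquad}ll}
\text{(a1)}& p\to p & \text{(a7)}& q\to(p\lor q)\\
\text{(a2)}& \neg(p\land q)\to(\neg p\lor\neg q) & \text{(a8)}& ((p\to q)\land(p\to r))\to(p\to(q\land r))\\
\text{(a3)}& (\neg p\land\neg q)\to\neg(p\lor q) & \text{(a9)}& ((p\to r)\land(q\to r))\to((p\lor q)\to r)\\
\text{(a4)}& (p\land q)\to p & \text{(a10)}& (p\land(q\lor r))\to((p\land q)\lor(p\land r))\\
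\text{(a5)}& (p\land q)\to q & \text{(a11)}& (\Box p\land\Box q)\to\Box(p\land q)\\
\text{(a6)}& p\to(p\lor q) & \text{(a12)}& (\Box_Lp\land\Box_Lq)\to\Box_L(p\land q).
\end{array}
\]
Its rules are uniform substitution (US), modus ponens (MP) and
\begin{gather*}
\text{(Adj)}\ \frac{\f\qquad\psi}{\f\land\psi}\qquad
\text{(Aff)}\ \frac{\f'\to\f\qquad\psi\to\psi'}{(\f\to\psi)\to(\f'\to\psi')}\qquad
\text{(Con)}\ \frac{\f\to\psi}{\neg\psi\to\neg\f}\\[1mm]
\text{($\Box$-Mon)}\ \frac{\f\to\psi}{\Box\f\to\Box\psi}\qquad
\text{($\Box_L$-Mon)}\ \frac{\f\to\psi}{\Box_L\f\to\Box_L\psi}.
\end{gather*}
\end{definition}

\begin{figure}[t]
\centering\small
\begin{tabular}{lll}
& \textbf{Frame condition} & \textbf{Axiom or rule}\\ \hline
(DN) & $s^{**}=s$ & $p\leftrightarrow\neg\neg p$\\
(Cp) & $Rstu\To Rsu^*t^*$ & $(p\to q)\to(\neg q\to\neg p)$\\
(WB) & $Rstu\To Rs(st)u$ & $((p\to q)\land(q\to r))\to(p\to r)$\\
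(X) & $s\in L\To s^*\le s$ & $p\lor\neg p$\\
(Rd) & $Rss^*s$ & $(p\to q)\to(\neg p\lor q)$\\
(B) & $Rstuv\To Rs(tu)v$ & $(p\to q)\to((r\to p)\to(r\to q))$\\
(CB) & $Rstuv\To Rt(su)v$ & $(p\to q)\to((q\to r)\to(p\to r))$\\
(W) & $Rstu\To Rsttu$ & $(p\to(p\to q))\to(p\to q)$\\
(C) & $Rstuv\To Rsutv$ & $(p\to(q\to r))\to(q\to(p\to r))$\\
(M) & $Rstu\To(s\le u\text{ or }t\le u)$ & $p\to(p\to p)$\\
(ER) & $\exists x\in L\ Rsxs$ & from $\f$ infer $(\f\to\psi)\to\psi$\\
(Nec) & $(x\in L\And Qxs)\To s\in L$ & from $\f$ infer $\Box\f$\\
($\Box$K) & $(Rstx\And Qxu)\To\exists y,z\,(Qsy\And Qtz\And Ryzu)$ & $\Box(p\to q)\to(\Box p\to\Box q)$\\
($\Box$T) & $Qss$ & $\Box p\to p$\\
($\Box$D) & $\exists x\,(Qsx^*\And Qs^*x)$ & $\Box p\to\neg\Box\neg p$\\
($\Box$4) & $(Qst\And Qtu)\To Qsu$ & $\Box p\to\Box\Box p$\\
($\Box$5) & $(Qs^*u\And Qst)\To Qt^*u$ & $\neg\Box p\to\Box\neg\Box p$\\ \hline
\end{tabular}
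\caption{The frame conditions of \cite{SV22}, with free variables read universally. As is standard, $Rstuv$ means $\exists x(Rstx\And Rxuv)$ and $Rs(tu)v$ means $\exists x(Rtux\And Rsxv)$.}\label{fig}
\end{figure}

From now on, fix an arbitrary selection of rows of Figure \ref{fig}. The system $\sL$ is $\mathsf{BM.C}$ with the selected axioms and rules. An $L$-frame or $L$-model is \emph{for $\sL$} if it satisfies the selected conditions. In rows (Rd) and ($\Box$D), the axioms listed in \cite{SV22} are
\begin{equation}\label{eq:original}
(p\to\neg p)\to\neg p\qquad\text{and}\qquad\Box\neg p\to\neg\Box p.
\end{equation}
Given (DN), these are equivalent to ours; see Proposition \ref{prop:original}.

\begin{proposition}\label{prop:sound}
In every $L$-model for $\sL$, the axioms of $\sL$ are valid and the rules of $\sL$ other than \textup{(US)} preserve validity.
\end{proposition}

\begin{definition}
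An \emph{extension of $\sL$} is a set $\Lambda\subseteq\Fm$ that contains the axioms of $\sL$ and is closed under its rules. A \emph{$\Lambda$-theory} is a set $a\subseteq\Fm$ that is closed under conjunction and contains $\psi$ whenever $\f\in a$ and $\f\to\psi\in\Lambda$. It is \emph{prime} if $\f\lor\psi\in a$ implies $\f\in a$ or $\psi\in a$. Both $\emptyset$ and $\Fm$ count as prime theories. For $a,b\subseteq\Fm$ put
\begin{gather*}
ab=\{\psi\mid\f\to\psi\in a\text{ for some }\f\in b\},\\
\Box^{-1}a=\{\f\mid\Box\f\in a\},\qquad \Box_L^{-1}a=\{\f\mid\Box_L\f\in a\}.
\end{gather*}
The \emph{canonical frame} $F^\Lambda$ consists of the prime $\Lambda$-theories, ordered by inclusion, with
\begin{align*}
Rstu&\iff st\subseteq u, & s^*&=\{\f\mid\neg\f\notin s\},\\
Qst&\iff\Box^{-1}s\subseteq t, & Q_Lst&\iff\Box_L^{-1}s\subseteq t.
\end{align*}
Finally, $L^\Lambda=\{s\mid\Lambda\subseteq s\}$ and $V^\Lambda(p)=\{s\mid p\in s\}$.
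\end{definition}

\begin{proposition}\label{prop:canon}
For every extension $\Lambda$ of $\sL$, the structure $(F^\Lambda,L^\Lambda,V^\Lambda)$ is an $L$-model for $\sL$ in which $s\models\f$ iff $\f\in s$.
\end{proposition}

Both propositions are proved in the appendix by the usual arguments \cite{Fin74,Fuh90,RM73,RPMB82}. Stating the second for arbitrary extensions adds no work, since the usual argument never uses the fact that the set $\Th(\sL)$ of theorems is the \emph{least} extension of $\sL$.

\section{The relevant logic inside a classical system}\label{sec:idea}

The system $\sCL$ reasons classically and runs a copy of $\sL$ under the prefix $\Box_L$. Correspondingly, the logical states of its models are those that are $Q_L$-accessible from a possible world. In a canonical model the worlds contain $\Th(\sCL)$, so every state accessible from one contains
\[
\Lambda=\{\f\mid{}\vdash_{\sCL}\Box_L\f\}.
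\]
If the logical states are to be all the prime theories containing $\Th(\sL)$, one must therefore know that $\Lambda\subseteq\Th(\sL)$. This is the purpose of the model transformation in \cite[Proposition 4.9 and Lemma 5.3]{SV22}.

However, $\Lambda$ is an extension of $\sL$ by the definition of $\sCL$. Proposition \ref{prop:canon} thus applies to $\Lambda$ whether or not it equals $\Th(\sL)$. It remains only to locate the possible worlds in $F^\Lambda$ and to check that the states accessible from them are exactly those in $L^\Lambda$.

\section{Possible worlds in bounded frames}\label{sec:worlds}

The following definitions are those of \cite[Section 4]{SV22}, where boundedness is credited to Seki \cite{Sek03}.

\begin{definition}
A frame is \emph{bounded} if it has a least state $0$ and a greatest state $1$ such that, for all states $s,t$ and each $P\in\{Q,Q_L\}$,
\begin{gather}
0^*=1,\qquad 1^*=0,\label{b1}\\
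P00,\qquad P1s\To s=1,\label{b2}\\
R010,\qquad R1st\To(s=0\text{ or }t=1).\label{b3}
\end{gather}
A state $w$ of a bounded frame is a \emph{possible world} if $w^*=w$, $Rwww$ and, for all $s,t$,
\begin{equation}\label{world}
(Rwst\And s\ne0)\To w\le t,\qquad (Rwst\And t\ne1)\To s\le w.
\end{equation}
\end{definition}

\begin{definition}\label{def:CLframe}
A \emph{$\bCL$-frame} is a bounded frame $F$ with a set $W$ of possible worlds such that $(F,Q_L(W))$ is an $L$-frame for $\sL$, where
\[
Q_L(W)=\{t\mid Q_Lwt\text{ for some }w\in W\}.
\]
A \emph{$\bCL$-model} adds a valuation with $1\in V(p)$ and $0\notin V(p)$ for all $p$. A formula $\f$ is \emph{valid} in it if $W\subseteq\|\f\|$. The logic $\bCL$ is the set of formulas valid in all $\bCL$-models.
\end{definition}

In \cite{SV22} the requirement on $(F,Q_L(W))$ is written out as \eqref{L1}, \eqref{L2} and the selected conditions, each with $Q_L(W)$ in place of $L$. This comes to the same thing, since $Q_L(W)$ is always upward closed.

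Call a set of formulas \emph{Boolean} if membership in it obeys the classical truth tables for $\land,\lor,\to,\neg$.

\begin{lemma}\label{lem:worlds}
In a $\bCL$-model, $1$ satisfies every formula, $0$ satisfies none, and the formulas satisfied by a possible world form a Boolean set.
\end{lemma}
\begin{proof}
The first two assertions follow by simultaneous induction, using \eqref{b1} for negation, \eqref{b2} for the boxes and \eqref{b3} for implication. Let $w$ be a possible world. Negation is classical at $w$ because $w^*=w$. If $w\models\f$ and $w\not\models\psi$, then $w\not\models\f\to\psi$ because $Rwww$. Conversely, suppose that $Rwst$, $s\models\f$ and $t\not\models\psi$. Then $s\ne0$ and $t\ne1$, so $s\le w\le t$ by \eqref{world}. Hence $w\models\f$ and $w\not\models\psi$.
\end{proof}

\section{Axiomatization}\label{sec:ax}

\begin{definition}[\cite{SV22}]\label{def:CL}
The system $\sCL$ consists of
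\begin{enumerate}
\item classical propositional logic, with (MP) and (US) over $\Fm$;
\item the axiom $\Box_L\f$ for each axiom $\f$ of $\sL$, and the rule $\Box_L\f_1,\dots,\Box_L\f_n\,/\,\Box_L\psi$ for each rule $\f_1,\dots,\f_n\,/\,\psi$ of $\sL$;
\item the Bridge Rule (BR): from $\Box_L(\f\to\psi)$ infer $\f\to\psi$.
\end{enumerate}
\end{definition}

\begin{lemma}[Soundness]\label{lem:sound}
$\Th(\sCL)\subseteq\bCL$.
\end{lemma}
\begin{proof}
Let $(F,W,V)$ be a $\bCL$-model. By Lemma \ref{lem:worlds}, tautologies are valid in it and (MP) preserves validity. A formula $\Box_L\f$ is valid in it iff $\f$ is valid in the $L$-model $(F,Q_L(W),V)$. So Proposition \ref{prop:sound} covers clause 2, except for the boxed form of (US), which is a special case of (US). If $\Box_L(\f\to\psi)$ is valid, then $\|\f\|\subseteq\|\psi\|$ by Lemma \ref{lem:ded}, and so $\f\to\psi$ is valid by Lemma \ref{lem:worlds}.

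Finally, $\bCL$ is closed under (US). Evaluating a substitution instance $\sigma\f$ under $V$ amounts to evaluating $\f$ under $p\mapsto\|\sigma p\|$, and by Lemma \ref{lem:worlds} this valuation again gives a $\bCL$-model.
\end{proof}

For completeness, put
\[
C=\Th(\sCL),\qquad\Lambda=\Box_L^{-1}C,\qquad W=\{w\subseteq\Fm\mid w\text{ is Boolean and }C\subseteq w\}.
\]
Clause 2 of Definition \ref{def:CL} says that $\Lambda$ is an extension of $\sL$, and clause 3 says that
\begin{equation}\label{bridge}
\f\to\psi\in\Lambda\quad\text{implies}\quad\f\to\psi\in C.
\end{equation}

\begin{lemma}[Lindenbaum]\label{lem:lind}
Suppose that $C\ne\Fm$ and that $C$ contains no disjunction of one or more members of $\Delta\subseteq\Fm$. Then some $w\in W$ is disjoint from $\Delta$.
\end{lemma}
\begin{proof}
Treat variables and boxed formulas as atoms. As $C$ contains all tautologies and is closed under (MP), the hypotheses make $C\cup\{\neg\delta\mid\delta\in\Delta\}$ finitely satisfiable. Apply compactness of classical propositional logic.
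\end{proof}

\begin{lemma}\label{lem:main}
If $C\ne\Fm$, then $(F^\Lambda,W,V^\Lambda)$ is a $\bCL$-model.
\end{lemma}
\begin{proof}
(i) \emph{The frame is bounded.} Take $0=\emptyset$ and $1=\Fm$. Conditions \eqref{b1} and \eqref{b2} and the requirement on $V^\Lambda$ are immediate. For \eqref{b3}, note that $ab=\emptyset$ if $a=\emptyset$, while $ab=\Fm$ if $a=\Fm$ and $b\ne\emptyset$.

(ii) \emph{Each $w\in W$ is a possible world.} By \eqref{bridge} and the truth tables, $w$ is a prime $\Lambda$-theory with $w^*=w$ and $ww\subseteq w$. Suppose that $ws\subseteq t$. If there is some $\psi\in s$, then $\f\in w$ gives $\psi\to\f\in w$ and hence $\f\in t$; so $w\subseteq t$. If there is some $\psi\notin t$, then $\f\notin w$ gives $\f\to\psi\in w$ and hence $\f\notin s$; so $s\subseteq w$. This proves \eqref{world}.

(iii) \emph{$Q_L(W)=L^\Lambda$.} If $w\in W$ and $Q_Lwt$, then $\Lambda=\Box_L^{-1}C\subseteq\Box_L^{-1}w\subseteq t$. Conversely, let $t\in L^\Lambda$. We need some $w\in W$ disjoint from $\{\Box_L\f\mid\f\notin t\}$. If there is none, Lemma \ref{lem:lind} gives $\f_1,\dots,\f_n\notin t$, with $n\ge1$, such that
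\[
\Box_L\f_1\lor\dots\lor\Box_L\f_n\in C.
\]
Let $\f=\f_1\lor\dots\lor\f_n$. Each $\Box_L\f_i\to\Box_L\f$ belongs to $\Lambda$ by ($\Box_L$-Mon), and so to $C$ by \eqref{bridge}. Classical logic now gives $\Box_L\f\in C$, that is, $\f\in\Lambda$. Since $\Lambda\subseteq t$, this contradicts the primeness of $t$.

By (iii) and Proposition \ref{prop:canon}, $(F^\Lambda,Q_L(W))$ is an $L$-frame for $\sL$.
\end{proof}

\begin{theorem}\label{thm}
For every selection of rows of Figure \ref{fig}, $\Th(\sCL)=\bCL$.
\end{theorem}
\begin{proof}
One inclusion is Lemma \ref{lem:sound}. For the other, let $\chi\notin C$. Then $C\ne\Fm$, so $(F^\Lambda,W,V^\Lambda)$ is a $\bCL$-model by Lemma \ref{lem:main}. Lemma \ref{lem:lind} with $\Delta=\{\chi\}$ gives $w\in W$ with $\chi\notin w$. By Proposition \ref{prop:canon}, $w\not\models\chi$.
\end{proof}

It remains to relate this to the original forms of the two axioms. Let $\sL^\circ$ and $\sCL^\circ$ be defined like $\sL$ and $\sCL$, but with the axioms \eqref{eq:original} in rows (Rd) and ($\Box$D).

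\begin{proposition}\label{prop:original}
$\Th(\sCL^\circ)=\bCL$ iff $\Th(\sL^\circ)=\Th(\sL)$. These equalities hold if \textup{(DN)} is selected, and also if neither \textup{(Rd)} nor \textup{($\Box$D)} is selected. They fail if the selection consists of \textup{(Rd)} alone or of \textup{($\Box$D)} alone.
\end{proposition}

The proof is in the appendix. The mismatch in row ($\Box$D) is already pointed out in a footnote to \cite[Lemma 5.2]{SV22}.

\section{Conclusion}

Completeness of $\sCL$ follows from the ordinary canonical model of the relevant logic $\Box_L^{-1}\Th(\sCL)$ and the identity $Q_L(W)=L^\Lambda$. The proof of Theorem \ref{thm} uses the rows of Figure \ref{fig} only through Propositions \ref{prop:sound} and \ref{prop:canon}. Further axioms, rules and frame conditions can therefore be added as long as those two propositions remain true, with no new argument about possible worlds. A natural next question is whether the same choice of canonical model shortens the proofs for the variants in \cite{Fer23,SV23,SV24}.

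\appendix
\section{Technical appendix}

\subsection{Proof of Proposition \ref{prop:sound}}

By Lemma \ref{lem:ded}, an implication is valid iff every state satisfying its antecedent satisfies its consequent. The axioms and rules of $\mathsf{BM.C}$ other than (US) are then immediate from the satisfaction clauses.

Five rows of Figure \ref{fig} are checked in the following table. The second column unfolds the antecedents of the axiom, and $x$ is the state supplied by the frame condition.
\[
\begin{array}{llll}
& \text{Assume} & \text{Then} & \text{Hence}\\ \hline
\text{(WB)} & Rstu;\ s\models(p\to q)\land(q\to r);\ t\models p & x\models q & u\models r\\
\text{(B)} & Rstuv;\ s\models p\to q;\ t\models r\to p;\ u\models r & x\models p & v\models q\\
\text{(CB)} & Rstuv;\ s\models p\to q;\ t\models q\to r;\ u\models p & x\models q & v\models r\\
\text{(W)} & Rstu;\ s\models p\to(p\to q);\ t\models p & x\models p\to q & u\models q\\
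\text{(C)} & Rstuv;\ s\models p\to(q\to r);\ t\models q;\ u\models p & x\models q\to r & v\models r
\end{array}
\]
Rows (DN), (Nec), ($\Box$T) and ($\Box$4) follow directly from the satisfaction clauses, and (M) and (X) from upward closure. The remaining rows are as follows.
\begin{description}
\item[(Cp)] If $s\models p\to q$, $Rstu$ and $t^*\not\models q$, then $Rsu^*t^*$ gives $u^*\not\models p$.
\item[(Rd)] If $s\models p\to q$ and $s\not\models\neg p$, then $s^*\models p$, and $Rss^*s$ gives $s\models q$.
\item[(ER)] If $\f$ is valid and $s\models\f\to\psi$, then $Rsxs$ with $x\in L$ gives $s\models\psi$.
\item[($\Box$K)] If $s\models\Box(p\to q)$, $t\models\Box p$, $Rstx$ and $Qxu$, then the witnesses satisfy $y\models p\to q$ and $z\models p$. So $u\models q$.
\item[($\Box$D)] If $s\models\Box p$, the witness $x$ has $x^*\models p$. So $x\not\models\neg p$ and $s^*\not\models\Box\neg p$.
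\item[($\Box$5)] If $s\models\neg\Box p$, take $u\not\models p$ with $Qs^*u$. Whenever $Qst$, we have $Qt^*u$ and so $t\models\neg\Box p$. \qed
\end{description}

\subsection{Proof of Proposition \ref{prop:canon}}

Write $\f\preceq\psi$ for $\f\to\psi\in\Lambda$, and ``theory'' for ``$\Lambda$-theory''. By (a1), (Aff) and (MP), $\preceq$ is a preorder. By (a4)--(a10), (Adj) and (MP), $\land$ and $\lor$ are its meet and join, and they distribute. Call a set $\Delta$, possibly empty, \emph{directed} if any two of its members have an upper bound in $\Delta$.

\begin{claim}\label{cl:ext}
A theory disjoint from a directed set $\Delta$ is contained in a prime theory disjoint from $\Delta$.
\end{claim}
\begin{proof}
By Zorn's lemma, extend it to a maximal theory $s$ disjoint from $\Delta$. Suppose that $\f\lor\psi\in s$ and $\f,\psi\notin s$. Maximality and directedness give $\theta\in s$ and $\delta\in\Delta$ with $\theta\land\f\preceq\delta$ and $\theta\land\psi\preceq\delta$. Then $\theta\land(\f\lor\psi)\preceq\delta$, so $\delta\in s$, a contradiction.
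\end{proof}

If $a,b$ are theories, then so is $ab$, by (Aff) and (a8). So are $\Box^{-1}a$ and $\Box_L^{-1}a$, by (a11), (a12) and the monotonicity rules.

\begin{claim}\label{cl:prime}
If $a,b$ are theories and $ab$ is contained in a prime theory $u$, then either factor can be enlarged to a prime theory while keeping the product inside $u$.
\end{claim}
\begin{proof}
Apply Claim \ref{cl:ext} to $a$ and $\{\f\to\psi\mid\f\in b,\ \psi\notin u\}$, or to $b$ and $\{\f\mid\f\to\psi\in a\text{ for some }\psi\notin u\}$. The first set is directed, as $(\f_1\land\f_2)\to(\psi_1\lor\psi_2)$ lies above both $\f_i\to\psi_i$. The second is closed under $\lor$: if both $\f_i\to\psi_i$ are in $a$, then so is $(\f_1\lor\f_2)\to(\psi_1\lor\psi_2)$, by (Aff) and (a9).
\end{proof}

\paragraph{The structure is an $L$-model.}
If $s$ is a prime theory, then so is $s^*$, by (Con), (a2) and (a3). The order requirements are clear from the definitions. The set $\Lambda$ is a theory, and $\Lambda s=s$ for every theory $s$. This gives \eqref{L2} at once, and \eqref{L1} by Claim \ref{cl:prime}.

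\paragraph{Satisfaction is membership.}
We use induction on formulas. The only steps that are not immediate are those requiring a refuting state. If $\Box\f\notin s$, Claim \ref{cl:ext} extends $\Box^{-1}s$ to a prime theory omitting $\f$; likewise for $\Box_L$. If $\f\to\psi\notin s$, let $b=\{\theta\mid\f\preceq\theta\}$. Then $\psi\notin sb$ by (Aff). Claim \ref{cl:ext} gives a prime $u\supseteq sb$ omitting $\psi$, and Claim \ref{cl:prime} gives a prime $t\supseteq b$ with $Rstu$.

\paragraph{The selected conditions hold.}
By Claim \ref{cl:prime}, $Rstuv$ iff $(st)u\subseteq v$, and $Rs(tu)v$ iff $s(tu)\subseteq v$. Five conditions therefore follow from the inclusions below. The third column lists witnesses for membership of $\chi$ in the left side. The axiom then puts the formula in the last column into $s$, so that $\chi$ belongs to the right side.
{\small
\[
\begin{array}{llll}
\text{(WB)} & s(st)\subseteq st & \f\to\psi,\ \psi\to\chi\in s;\ \f\in t & \f\to\chi\\
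\text{(B)} & s(tu)\subseteq(st)u & \psi\to\chi\in s;\ \f\to\psi\in t;\ \f\in u & (\f\to\psi)\to(\f\to\chi)\\
\text{(CB)} & t(su)\subseteq(st)u & \f\to\psi\in s;\ \psi\to\chi\in t;\ \f\in u & (\psi\to\chi)\to(\f\to\chi)\\
\text{(W)} & (st)t\subseteq st & \f\to(\psi\to\chi)\in s;\ \f,\psi\in t & (\f\land\psi)\to\chi\\
\text{(C)} & (su)t\subseteq(st)u & \f\to(\psi\to\chi)\in s;\ \psi\in t;\ \f\in u & \psi\to(\f\to\chi)
\end{array}
\]}%
For (W), first strengthen both antecedents to $\f\land\psi$ by (Aff). Conditions (DN), ($\Box$T) and ($\Box$4) follow directly from their axioms and the definitions. The remaining rows are as follows.
\begin{description}
\item[(Cp)] Let $st\subseteq u$, $\f\to\psi\in s$ and $\f\in u^*$. Then $\neg\psi\to\neg\f\in s$ and $\neg\f\notin u$, so $\psi\in t^*$.
\item[(X)] If $\Lambda\subseteq s$ and $\f\in s^*$, then $\f\lor\neg\f\in s$ and $\neg\f\notin s$, so $\f\in s$.
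\item[(Rd)] If $\f\to\psi\in s$ and $\f\in s^*$, then $\neg\f\lor\psi\in s$ and $\neg\f\notin s$, so $\psi\in s$.
\item[(M)] Let $\f\in s\setminus u$, $\psi\in t\setminus u$ and $\theta=\f\lor\psi$. Then $\theta\to\theta\in s$ and $\theta\in t\setminus u$, so $st\not\subseteq u$.
\item[(ER)] Closure of $\Lambda$ under the rule gives $s\Lambda\subseteq s$. Enlarge the factor $\Lambda$ by Claim \ref{cl:prime}.
\item[(Nec)] If $\Lambda\subseteq x$ and $Qxs$, then $\Lambda\subseteq\Box^{-1}\Lambda\subseteq\Box^{-1}x\subseteq s$.
\item[($\Box$K)] If $Rstx$ and $Qxu$, the axiom gives $(\Box^{-1}s)(\Box^{-1}t)\subseteq\Box^{-1}(st)\subseteq u$. Apply Claim \ref{cl:prime} to each factor in turn.
\item[($\Box$D)] The set $\{\neg\f\mid\Box\f\in s\}$ is directed by (a11) and (Con), and is disjoint from $\Box^{-1}(s^*)$ by the axiom. Claim \ref{cl:ext} gives a prime $x\supseteq\Box^{-1}(s^*)$ avoiding it. Thus $Qs^*x$ and $Qsx^*$.
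\item[($\Box$5)] Let $Qs^*u$, $Qst$ and $\f\notin u$. Then $\neg\Box\f\in s$, so $\Box\neg\Box\f\in s$ and $\neg\Box\f\in t$. Hence $\Box\f\notin t^*$. \qed
\end{description}

\subsection{Proof of Proposition \ref{prop:original}}

Nothing in this subsection is used in the proof of Theorem \ref{thm}.

Suppose that $\Th(\sL^\circ)=\Th(\sL)$. Prefixing $\Box_L$ to each line of a proof in $\sL$ gives a proof in $\sCL$, and likewise for $\sL^\circ$ and $\sCL^\circ$. So each of $\sCL$ and $\sCL^\circ$ proves the axioms of the other. Their rules are the same, and hence $\Th(\sCL^\circ)=\Th(\sCL)=\bCL$.

The converse follows from Theorem \ref{thm} and the next claim. This is the conservativity lemma of \cite{SV22}, which has a direct proof by a metavaluation in the style of Meyer \cite{Mey71}.

\begin{claim}
$\vdash_{\sCL}\Box_L\f$ iff $\vdash_{\sL}\f$, and likewise for $\sCL^\circ$ and $\sL^\circ$.
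\end{claim}
\begin{proof}
The argument is the same for both pairs, and only the direction from left to right remains. Since the other rules are schematic, we may assume that proofs start from substitution instances of axioms and do not use (US). Define a Boolean set $m$ recursively: it contains no variable, $\Box\psi\in m$ iff $\psi\in m$, and $\Box_L\psi\in m$ iff $\vdash_{\sL}\psi$.

First, $\Th(\sL)\subseteq m$, by induction on proofs. Instances of (a12) are in $m$ because $\Th(\sL)$ is closed under (Adj). Conclusions of ($\Box_L$-Mon) with a provable premise are in $m$ because $\Th(\sL)$ is closed under (MP). When $\Box$ is read as the identity truth function, all other axioms are tautologies and all other rules preserve truth.

Second, $\Th(\sCL)\subseteq m$, again by induction. Clauses 1 and 2 of Definition \ref{def:CL} are covered by the definition of $m$, and (BR) by the inclusion just proved. Thus $\vdash_{\sCL}\Box_L\f$ gives $\Box_L\f\in m$, which means $\vdash_{\sL}\f$.
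\end{proof}

If neither (Rd) nor ($\Box$D) is selected, then $\sL^\circ=\sL$. Suppose that (DN) is selected. Each form of ($\Box$D) yields the other on substituting $\neg p$ for $p$ and cancelling double negations. Our form of (Rd) yields the original on substituting $\neg p$ for $q$. Conversely, let $\theta=p\land\neg q$ and write $\preceq$ for provable implication in $\sL^\circ$. Since $\theta\preceq p$ and $q\preceq\neg\neg q\preceq\neg\theta$, the original form gives
\[
(p\to q)\preceq(\theta\to\neg\theta)\preceq\neg\theta\preceq(\neg p\lor\neg\neg q)\preceq(\neg p\lor q).
\]

For the two failures, interpret both boxes as the identity and designate the top value. The Heyting chain $0<\frac12<1$ validates $\mathsf{BM.C}$ and $(p\to\neg p)\to\neg p$, but refutes $(p\to q)\to(\neg p\lor q)$ at $p=q=\frac12$. The two-element algebra with classical $\land,\lor,\to$ and with $\neg$ constantly $0$ validates $\mathsf{BM.C}$ and $\Box\neg p\to\neg\Box p$, but refutes $\Box p\to\neg\Box\neg p$ at $p=1$. In each case $\Th(\sL^\circ)\ne\Th(\sL)$. \qed

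\end{document}
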